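\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}

\title{Efficient Weighting of Characteristic Functions in Independent Component Analysis:\\ Three Frequencies at a Time Suffice and Two Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Characteristic function estimators of Independent Component Analysis (ICA) systems minimize a quadratic form in a continuum of restrictions. Starck (2025) obtains efficiency by letting all frequencies interact in that form. I determine how much interaction is needed. The data are i.i.d., the sources have finite variance and Fisher information, at most one is normal, and criteria are compared by their asymptotic (sandwich) variance. In every dimension, sums of squares with three frequencies per square come arbitrarily close to the efficiency bound, and a data-driven version attains it from a root-$T$ consistent starting value. Three cannot be lowered to two: for a certain source density, all criteria with two frequencies per square stay a fixed distance from the bound, even when tuned to the true distribution. With one frequency per square the worst-case loss is unbounded: there are analytic densities for which the bound is arbitrarily small while the average variance is arbitrarily large under every weight. One-frequency criteria also stay away from the bound whenever two sources are Student or logistic.
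\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA; \citealp{comon}) recovers independent signals from their linear mixtures. It is a standard tool in signal processing and, more recently, in the identification of Structural Vector Autoregressions \citep{gmr}. One observes $T$ draws of a vector of $n$ sensors, $\eta_t=\Theta\varepsilon_t$, and estimates the mixing matrix $\Theta$ without knowing the distributions of the sources in $\varepsilon_t$. \medskip

Since independence amounts to the factorization of a characteristic function, many estimators minimize an integral of the squared factorization error against a weight on frequencies. This is the method of \citet{ek}, studied by \citet{cb05}. Pairwise criteria built on translation-invariant kernels \citep{shen} or on distance covariance have the same form; see \citet{mt} for the latter approach and \citet{martinoli} for its limit theory. The semiparametric efficiency bound is known \citep{ac} and can be reached by estimating the score functions of the sources \citep{cb06}. \medskip

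\citet{starck} connects the two approaches. He replaces the weight by a regularized inverse covariance operator, following \citet{cf}, so that every frequency interacts with every other. His motivation is the claim, made without proof, that a weight with no interactions rules out efficiency. This raises two questions: how much do interactions gain, and how far can they be thinned out before efficiency is lost? \medskip

I answer both in terms of the \emph{width} of a criterion, the number of frequencies that enter each of its squares. For sources with finite variance and Fisher information, at most one of them normal, width three is enough to approach the efficiency bound, whatever the number of sources (Theorems \ref{th:three} and \ref{th:feasible}). For a particular density satisfying Starck's smoothness and moment conditions, width two is not enough (Theorem \ref{th:two}). Width one is the classical case. Its worst-case loss is unbounded (Theorem \ref{th:one}), and it cannot approach the bound when two sources are Student or logistic (Theorem \ref{th:student}). The lower bounds concern the usual sandwich variance. They hold uniformly over all weights of the given width, including those chosen with knowledge of the true distribution. \medskip

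That a fine grid of frequencies with a full weighting matrix is nearly efficient goes back to \citet{fm}; see \citet{zab} for a recent treatment. The results on restricted weights that I know of concern particular families, such as a single frequency in a location model \citep{tbs} or Gaussian kernels in Gaussian models \citep{briol}. In ICA, \citet{cardoso} shows that prewhitening puts a floor under the variance, whereas the bounds below hold with or without prewhitening. \citet{dfz} find a gap between minimization and estimating equations in other models. Three ideas are borrowed. Width adapts the factor width of \citet{boman}. The eigenvalue argument for width one is related to the condition of \citet{kruskal} for least squares to be efficient. Finally, the construction for width three averages just-identified estimators, a route to efficiency studied by \citet{cjl}.

\section{Weighted estimation of ICA systems}

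\subsection{The model and its efficiency bound}

The following conditions are maintained throughout.

\begin{assumption}[Regular sources]\label{as}
The sensors $\eta_t=\Theta_0\varepsilon_t$ are observed, where $\Theta_0$ is an invertible $n\times n$ matrix with unit-norm columns and $n\ge2$. The $\varepsilon_t$ are i.i.d.\ and have independent, centered entries, at most one of which is normal. Entry $j$ has variance $\sigma_j^2<\infty$ and an absolutely continuous density $f_j$, whose score $\psi_j=-f_j'/f_j$ satisfies $\mathcal I_j=\int\psi_j^2f_j<\infty$.
\end{assumption}

Up to column scale, a matrix near $\Theta_0$ can be written $\Theta_0(I+\Delta)$, where $\Delta$ has a zero diagonal. The $p=n(n-1)$ off-diagonal entries $\theta_{jk}$ of $\Delta$ form the parameter $\theta$, whose true value is $0$. Its efficient score $\ell$ has entries
\[
\ell_{jk}=\psi_j(\varepsilon_j)\,\varepsilon_k,\qquad j\ne k,
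\]
see \citet[Section 2.3]{cb06}. The information $J=\E[\ell\ell']$ is block diagonal, with the block
\[
\begin{pmatrix}\mathcal I_j\sigma_k^2&1\\1&\mathcal I_k\sigma_j^2\end{pmatrix}
\]
for $(\theta_{jk},\theta_{kj})$. It is invertible because $\mathcal I_j\sigma_j^2\ge1$, with equality only for a normal source. The efficiency bound is $J^{-1}$ and the efficient influence function is $\xi^*=J^{-1}\ell$. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable.

\subsection{The class of criteria of a given width}

Frequencies are row vectors. I index them in source coordinates, so that $s$ stands for the sensor frequency $s\Theta_0^{-1}$. Let $\varphi(s)=\prod_j\varphi_j(s_j)$ be the characteristic function of $\varepsilon_t$ and $\hat\varphi$ its empirical version. The restrictions used by \citet{starck} are
\[
q_T(s,\theta)=\hat\varphi(s)-\prod_{j=1}^n\hat\varphi(sP_j),\qquad P_j=(I+\Delta)e_je_j'(I+\Delta)^{-1},
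\]
where $e_j$ is the $j$-th unit vector. Their population version $q(s,\theta)$ vanishes at $\theta=0$.

To first order, $q_T(s,\theta)$ is the sample mean of $Z(s)-D(s)'\theta$, where the transpose involves no conjugation and
\begin{align*}
Z(s)&=e^{is\varepsilon}-\varphi(s)-\sum_j\big(e^{is_j\varepsilon_j}-\varphi_j(s_j)\big)\prod_{l\ne j}\varphi_l(s_l),\\
D_{jk}(s)&=-\frac{\partial q(s,0)}{\partial\theta_{jk}}=s_j\,\varphi_k'(s_k)\prod_{l\ne k}\varphi_l(s_l).
\end{align*}

\begin{definition}[Width]
A \emph{form of width $K$} is a functional $b(g)=\sum_{r=1}^K\Re\big(c_r\,g(s^{r})\big)$, with complex coefficients $c_r$ and frequencies $s^r\in\R^n$. It acts entrywise on vectors. A \emph{criterion of width $K$} is
\[
Q_T(\theta)=\int b\big(q_T(\cdot,\theta)\big)^2\,\mu(\mathrm db),
\]
where $\mu$ is a measure on forms of width $K$ such that $\int|b(D)|\,\|b(Z)\|_2\dd\mu<\infty$ and $A=\int b(D)b(D)'\dd\mu$ is invertible. Its influence function and its variance are
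\[
\xi=A^{-1}\int b(D)\,b(Z)\dd\mu,\qquad V=\E[\xi\xi'].
\]
\end{definition}

Thus $V$ is the sandwich formula for the asymptotic variance of a consistent minimizer of $Q_T$. The lower bounds are statements about $V$. They do not address weights that change with $T$ so quickly that the linear approximation fails. \medskip

The integral $\int|q_T(s,\theta)|^2w(s)\dd s$ of \citet{ek} has width one. So does a criterion that weights $(\Re q_T,\Im q_T)$ by an arbitrary positive semi-definite matrix at each frequency. A block diagonal weighting matrix with $K$ frequencies per block has width $K$, and the definition also lets blocks overlap.

\begin{remark}
Since $q(\cdot,0)\equiv0$, letting the frequencies move smoothly with $\theta$ changes neither $Z$ nor $D$. The definition therefore covers criteria computed on the estimated sources. Appendix B shows that the lower bounds also hold after prewhitening.
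\end{remark}

For a real, square-integrable random vector $H$, write $\widehat H(s)=\E[He^{is\varepsilon}]$. If $\widehat H$ vanishes on the coordinate axes, then $\E[HZ(s)]=\widehat H(s)$, so
\begin{equation}\label{eq:key}
\E[\xi H']=A^{-1}\int b(D)\,b(\widehat H)'\dd\mu .
\end{equation}
Integration by parts gives $\widehat\ell=D$, which vanishes on the axes. Hence $\E[\xi\ell']=I$ and $V-J^{-1}$ is the variance of $\xi-\xi^*$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\big\|\E[\xi H']-\E[\xi^*H']\big\|^2\le\|V-J^{-1}\|\;\|\E[HH']\| .
\end{equation}

\section{Limits on efficiency}

Each lower bound exhibits a vector $H$ whose covariance with $\xi$ is constrained by the width, whatever the weights. The constraints are the following. All proofs are in Appendix A.

\begin{lemma}[Constraints implied by width]\label{lem}
Let $H$ be a real, square-integrable $p$-vector.
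\begin{enumerate}
\item[(i)] Suppose $\widehat H=mD$ for a bounded real function $m$. For every criterion of width one, the eigenvalues of $\E[\xi H']$ are real and at least $\inf m$.
\item[(ii)] Suppose the sources are symmetric, so that $D$ is real. Suppose $\widehat H=g(D)$, where $g:\R^p\to\R^p$ is $\Lambda$-Lipschitz and $g(\lambda d)=\lambda g(d)$ for all $\lambda\in\R$. For every criterion of width two, $|\tr(A\,\E[\xi H'])|\le\Lambda\tr A$.
\end{enumerate}
\end{lemma}

\subsection{One frequency}

A system can be very easy to estimate and yet very hard for every criterion without interactions.

\begin{theorem}[Unbounded loss]\label{th:one}
For every $n\ge2$ and $\delta>0$ there is a symmetric, positive, real-analytic density with exponential tails that has the following property. If all sources have this density, then Assumption \ref{as} holds and $\|J^{-1}\|\le\delta$, but every criterion of width one has
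\[
p^{-1}\tr V\ \ge\ (\det V)^{1/p}\ \ge\ 1/\delta .
\]
\end{theorem}

The density is nearly normal and has a small, fast ripple at its center. A fainter copy of the ripple is placed in the tails. The copy carries a great deal of information because the density is low there. In the characteristic function, however, it only multiplies the contribution of the central ripple by a factor close to one. A criterion of width one therefore cannot do much better than it would with the uninformative central ripple alone. \medskip

A strict loss also occurs for familiar distributions.

\begin{theorem}[Loss for standard sources]\label{th:student}
Suppose that, for $j=1,2$, the density $f_j$ is symmetric and positive, $\sup_xf_j(x+L)/f_j(x)<\infty$ for every $L$, $\psi_j$ has a continuous derivative in $L^1(\R)$, and $\varphi_j$ is analytic on $(0,\infty)$. Then $\|V-J^{-1}\|$ is bounded away from zero over all criteria of width one.
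\end{theorem}

The conditions hold for logistic sources and for Student sources with more than two degrees of freedom. This proves the claim of \citet{starck} for his first simulation design. One such source would not be enough: with a Student $t_3$ source and a normal source, width one does approach the bound (Appendix B).

\subsection{Two frequencies}

Two frequencies per square already allow one restriction to cancel noise in another. The obstruction that remains is part (ii) of Lemma \ref{lem}. Let $u(x)=2\max(1-|x|,0)^3$ and consider
\begin{equation}\label{eq:mix}
f_\delta=(1-\delta)\,u*u+\delta\,\frac{2}{\pi(1+x^2)^2},
\end{equation}
a spline density on $[-2,2]$ contaminated by a Student $t_3$ density with unit variance.

\begin{theorem}[Two frequencies are not enough]\label{th:two}
For every sufficiently small $\delta>0$ there is $c>0$ such that the following holds for all $n\ge2$. If all sources have density $f_\delta$, then Assumption \ref{as} holds and every criterion of width two has $\|V-J^{-1}\|\ge c$.
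\end{theorem}

The density $f_\delta$ is continuously differentiable and has finite variance, so it meets Assumption 3.1 of \citet{starck}. The constant $c$ given by the proof is small, and I do not know whether the worst-case relative loss at width two is bounded.

\section{Efficient estimation}

\subsection{An objective function of width three}

Fix a pair $j<k$ and take frequencies at which all entries other than $s_j$ and $s_k$ are zero. On this plane,
\[
Z(s)=\big(e^{is_j\varepsilon_j}-\varphi_j(s_j)\big)\big(e^{is_k\varepsilon_k}-\varphi_k(s_k)\big),
\]
and the only nonzero entries of $D$ are $D_{jk}=s_j\varphi_j(s_j)\varphi_k'(s_k)$ and $D_{kj}=s_k\varphi_k(s_k)\varphi_j'(s_j)$. Let $b_1,b_2,\ldots$ list the forms $g\mapsto\Re g(s)$ and $g\mapsto\Im g(s)$ at the rational points of the plane, ordered so that the frequency of $b_r$ has norm at most $r$. Put $d_r=(b_r(D_{jk}),b_r(D_{kj}))'$. \medskip

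Choose two \emph{anchors} $b_{r_1},b_{r_2}$ with linearly independent $d_{r_1},d_{r_2}$, and set
\[
a(g)=\begin{pmatrix}d_{r_1}'\\d_{r_2}'\end{pmatrix}^{-1}\begin{pmatrix}b_{r_1}(g)\\b_{r_2}(g)\end{pmatrix}.
\]
Given $c_1,\ldots,c_N\in\R^2$, the contribution of the pair to the criterion is
\begin{equation}\label{eq:crit}
\frac1N\sum_{r=1}^N\Big|\,a(q_T)+Nc_r\big(b_r(q_T)-d_r'a(q_T)\big)\Big|^2 .
\end{equation}
Each square involves the two anchors and one more frequency. The weighting matrix is diagonal apart from the rows and columns of the anchors.

\begin{theorem}[Three frequencies are enough]\label{th:three}
For every $\delta>0$ there is a criterion of width three, obtained by summing terms \eqref{eq:crit} over pairs, with $\|V-J^{-1}\|\le\delta$. If all sources except at most one have a finite, nonzero third moment, width two suffices.
\end{theorem}

Together with Theorem \ref{th:two}, this shows that for each $n\ge2$, three is the smallest width that approaches the bound for all sources satisfying Assumption \ref{as}.

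\subsection{Implementation}

The weights in \eqref{eq:crit} can be estimated. Let $\tilde\Theta$ be a preliminary estimator with unit-norm columns, and let $N=\lceil\log T\rceil$. For each pair, let $\mathcal D$ be the $N\times2$ matrix with rows $d_r'$, and let $\Omega$ be the variance of $(b_r(Z))_{r\le N}$. Estimate both by replacing each $\varphi_j$ with the empirical characteristic function of the $j$-th entry of $\tilde\Theta^{-1}\eta_t$. Set
\[
(\hat c_1,\ldots,\hat c_N)=(\hat{\mathcal D}'\hat W\hat{\mathcal D})^{-1}\hat{\mathcal D}'\hat W,\qquad \hat W=(\hat\Omega+I/N)^{-1},
\]
and take as anchors the indices $r_1,r_2\le N$ that maximize $|\det(\hat d_{r_1},\hat d_{r_2})|$. Evaluate \eqref{eq:crit} with these estimates at the sensor frequencies $s\tilde\Theta^{-1}$ and sum over pairs. Minimize the sum over matrices with unit-norm columns within $T^{-1/3}$ of $\tilde\Theta$, and call $\hat\theta$ the parameter of the minimizer.

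\begin{theorem}[Feasible efficiency]\label{th:feasible}
If $\tilde\Theta=\Theta_0+O_p(T^{-1/2})$, then
\[
\sqrt T\,\hat\theta=\frac1{\sqrt T}\sum_{t=1}^T\xi^*(\varepsilon_t)+o_p(1)\ \overset{d}{\rightarrow}\ N(0,J^{-1}).
\]
\end{theorem}

\citet{cb05} give conditions under which their estimator is such a starting value. For fixed $n$, the matrices to be inverted have order $\log T$, and one evaluation of the criterion takes $O(T\log T)$ operations. The choice of $N$ keeps the proof short and is not tuned for small samples.

\begin{thebibliography}{99}

\bibitem[Amari and Cardoso(1997)]{ac} Amari, S. and J.-F. Cardoso (1997). Blind source separation: semiparametric statistical approach. \emph{IEEE Transactions on Signal Processing} 45, 2692--2700.

\bibitem[Boman et~al.(2005)]{boman} Boman, E., D. Chen, O. Parekh and S. Toledo (2005). On factor width and symmetric $H$-matrices. \emph{Linear Algebra and its Applications} 405, 239--248.

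\bibitem[Briol et~al.(2019)]{briol} Briol, F.-X., A. Barp, A. Duncan and M. Girolami (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

\bibitem[Cardoso(1994)]{cardoso} Cardoso, J.-F. (1994). On the performance of orthogonal source separation algorithms. \emph{Proceedings of EUSIPCO}, 776--779.

\bibitem[Carrasco and Florens(2000)]{cf} Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

\bibitem[Chen and Bickel(2005)]{cb05} Chen, A. and P. Bickel (2005). Consistent independent component analysis and prewhitening. \emph{IEEE Transactions on Signal Processing} 53, 3625--3632.

\bibitem[Chen and Bickel(2006)]{cb06} Chen, A. and P. Bickel (2006). Efficient independent component analysis. \emph{Annals of Statistics} 34, 2825--2855.

\bibitem[Chen et~al.(2016)]{cjl} Chen, X., D. Jacho-Ch\'avez and O. Linton (2016). Averaging of an increasing number of moment condition estimators. \emph{Econometric Theory} 32, 30--70.

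\bibitem[Comon(1994)]{comon} Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

\bibitem[Dimitriadis et~al.(2020)]{dfz} Dimitriadis, T., T. Fissler and J. Ziegel (2020). The efficiency gap. arXiv:2010.14146.

\bibitem[Eriksson and Koivunen(2003)]{ek} Eriksson, J. and V. Koivunen (2003). Characteristic-function-based independent component analysis. \emph{Signal Processing} 83, 2195--2208.

\bibitem[Feuerverger and McDunnough(1981)]{fm} Feuerverger, A. and P. McDunnough (1981). On the efficiency of empirical characteristic function procedures. \emph{Journal of the Royal Statistical Society B} 43, 20--27.

\bibitem[Gouri\'eroux et~al.(2017)]{gmr} Gouri\'eroux, C., A. Monfort and J.-P. Renne (2017). Statistical inference for independent component analysis: application to structural VAR models. \emph{Journal of Econometrics} 196, 111--126.

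\bibitem[Kruskal(1968)]{kruskal} Kruskal, W. (1968). When are Gauss--Markov and least squares estimators identical? A coordinate-free approach. \emph{Annals of Mathematical Statistics} 39, 70--75.

\bibitem[Martinoli et~al.(2026)]{martinoli} Martinoli, M., D. Di Francesco, A. Moneta and R. Seri (2026). Distance covariance for ICA-based identification: asymptotic theory and estimation. arXiv:2612.18562.

\bibitem[Matteson and Tsay(2017)]{mt} Matteson, D. and R. Tsay (2017). Independent component analysis via distance covariance. \emph{Journal of the American Statistical Association} 112, 623--637.

\bibitem[Shen et~al.(2009)]{shen} Shen, H., S. Jegelka and A. Gretton (2009). Fast kernel-based independent component analysis. \emph{IEEE Transactions on Signal Processing} 57, 3498--3511.

\bibitem[Starck(2025)]{starck} Starck, V. (2025). Estimation of independent component analysis systems. arXiv:2511.04273.

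\bibitem[Tepedelenlioglu et~al.(2010)]{tbs} Tepedelenlioglu, C., M. Banavar and A. Spanias (2010). On inequalities relating the characteristic function and Fisher information. arXiv:1007.1483.

\bibitem[Zabolotnii(2026)]{zab} Zabolotnii, S. (2026). Moment-free Kunchenko stochastic polynomials via empirical characteristic function. arXiv:2606.16289.

\end{thebibliography}

\section*{Appendix A: proofs}

\subsection*{Lemma \ref{lem} (Constraints implied by width)}

\begin{proof}
In both cases $\widehat H$ vanishes wherever $D$ does, so \eqref{eq:key} applies.

(i) A form of width one at frequency $s$ has $b(\widehat H)=m(s)b(D)$. Hence $\E[\xi H']=A^{-1}B$, where $B=\int m(s)\,b(D)b(D)'\dd\mu$ is symmetric and $B\succeq(\inf m)A$. The matrix $A^{-1}B$ is similar to $A^{-1/2}BA^{-1/2}$, which gives the claim.

(ii) Let $\lambda_r=\Re c_r$. Since $D$ and $\widehat H$ are real,
\[
|b(\widehat H)|=\big|g(\lambda_1D(s^1))-g(-\lambda_2D(s^2))\big|\le\Lambda\,|\lambda_1D(s^1)+\lambda_2D(s^2)|=\Lambda|b(D)| .
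\]
Therefore $|\tr(A\,\E[\xi H'])|=\big|\int b(D)'b(\widehat H)\dd\mu\big|\le\Lambda\tr A$.
\end{proof}

\subsection*{Theorem \ref{th:one} (Unbounded loss)}

\begin{proof}
\emph{Step 1: the density.} Let $\omega\to\infty$ and put
\[
\alpha=\omega^{-3/2},\qquad\beta=\omega^{-1/4},\qquad\tau=\alpha\beta=\omega^{-7/4},\qquad L=\log\omega .
\]
Implied constants do not depend on $\omega$ or $x$. Let $\gamma$ be the standard normal density, $f_0(x)=\gamma(x)(1+\alpha\cos\omega x)$ and $v(x)=1/\cosh(x/L)$. Define the operators
\begin{align*}
Xg(x)&=\tfrac14\big[2g(x)-g(x+\pi/\omega)-g(x-\pi/\omega)\big],\\
Sg(x)&=\tfrac12\big[Xg(x+L)+Xg(x-L)\big].
\end{align*}
The operator $S$ commutes with differentiation and multiplies Fourier transforms by
\[
e(s)=\cos(Ls)\sin^2\!\big(\pi s/(2\omega)\big)\in[-1,1].
\]
Since $v(x+y)\le e^{|y|/L}v(x)$, it maps functions that are $O(v)$ to functions that are $O(v)$. Likewise it maps $O((1+|x|)v)$ to $O(L(1+|x|)v)$.

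By Taylor's theorem, $X\gamma$ and $X\gamma'$ are $O(\omega^{-2}e^{-|x|})$. A shift by $\pi/\omega$ changes the sign of $\cos\omega x$, so $Xf_0=X\gamma+\alpha(\gamma-X\gamma)\cos\omega x$. Thus
\begin{equation}\label{eq:X}
Xf_0=O(\alpha e^{-|x|}),\qquad Xf_0'=-\alpha\omega\gamma(x)\sin\omega x+O(\alpha e^{-|x|}).
\end{equation}
As $e^{-|x|}\le v$, there is a constant $C_0$ with $|Sf_0|\le C_0\alpha v$ and $|Sf_0'|\le C_0\alpha\omega v$. Set
\[
F=f_0+\beta Sf_0+2C_0\tau v,\qquad f=F\Big/\int F .
\]
For large $\omega$,
\begin{equation}\label{eq:floor}
F\ge\gamma/2+C_0\tau v,\qquad F=\gamma+O(\alpha\gamma+\tau v).
\end{equation}
Hence $f$ is a symmetric, positive, real-analytic density with exponential tails. Both $\int F$ and the variance $\sigma^2$ tend to one. The Fisher information $\mathcal I$ is finite by \eqref{eq:floor}, because for fixed $\omega$ the function $|F'|$ is at most a multiple of $(1+|x|)\gamma+v$. \medskip

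\emph{Step 2: the efficiency bound tends to zero.} On $[L,L+1]$, the functions $f_0$ and $f_0'$ are smaller than any power of $1/\omega$. There, $F=O(\tau)$, and by \eqref{eq:X},
\[
F'(x)=-\tfrac12\tau\omega\,\gamma(x-L)\sin\omega(x-L)+O(\tau).
\]
So $\mathcal I$ is at least a constant times $\tau\omega^2=\omega^{1/4}$. In particular, $f$ is not normal and $\|J^{-1}\|=(\mathcal I\sigma^2-1)^{-1}\to0$. \medskip

\emph{Step 3: a multiplier that removes the copy.} Let $M=1-\beta S$ and $\|g\|_*^2=\int g^2/F$. By \eqref{eq:floor},
\[
\|(1+|x|)\gamma\|_*=O(1),\qquad\|(1+|x|)v\|_*=O(L^{3/2}\tau^{-1/2}).
\]
From the identity $MF=f_0-\beta^2S^2f_0+2C_0\tau Mv$ and its derivative,
\[
MF=O(\gamma+\tau v),\qquad -MF'=x\gamma+O\big(\alpha\omega(1+|x|)\gamma+\beta\omega\tau v\big).
\]
Next, $xF=x\gamma+O(\alpha|x|\gamma+\tau|x|v)$, where $|x|\gamma=O(v)$ and $S(x\gamma)=-S\gamma'=O(\omega^{-2}v)$. Therefore
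\[
M(xF)=x\gamma+O\big(\alpha|x|\gamma+\tau L(1+|x|)v\big).
\]
Now $\alpha\omega=\omega^{-1/2}$ and $\beta\omega\tau^{1/2}=\omega^{-1/8}$. It follows that
\[
h_0=MF/F,\qquad h_1=-MF'/F,\qquad h_2=M(xF)/F
\]
are bounded in $L^2(f)$, and that $h_1-h_2\to0$ in $L^2(f)$. \medskip

\emph{Step 4: conclusion.} Let $H_{jk}=h_1(\varepsilon_j)h_2(\varepsilon_k)\prod_{l\ne j,k}h_0(\varepsilon_l)$. Then $\widehat H=mD$ with
\[
m(s)=\prod_{l=1}^n\big(1-\beta e(s_l)\big)\ge2^{-n}.
\]
Lemma \ref{lem}(i) and the Cauchy--Schwarz inequality for determinants give, for every criterion of width one,
\[
\det V\cdot\det\E[HH']\ \ge\ \big(\det\E[\xi H']\big)^2\ \ge\ 2^{-2np}.
\]
By Step 3, $\E[HH']$ is bounded and $\|H_{12}-H_{21}\|_2\to0$, so $\det\E[HH']\to0$. As $H$ does not depend on the criterion, $\det V\to\infty$ uniformly over criteria. The bound on the trace is the inequality between arithmetic and geometric means.
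\end{proof}

\subsection*{Theorem \ref{th:student} (Loss for standard sources)}

\begin{proof}
I construct $H$ as in Lemma \ref{lem}(i) for which $\E[\xi^*H']$ has a non-real eigenvalue. The matrices with real spectrum form a closed set, so \eqref{eq:cs} then proves the theorem.

Let $M_Lg(x)=g(x)-\frac12[g(x+L)+g(x-L)]$ and let $F$ be the joint density of the sources. Apply $M_L$ to $\ell F$ in the first coordinate, divide by $F$, and call the result $H$. It is square integrable by the condition on translates of $f_1$, and $\widehat H(s)=(1-\cos Ls_1)D(s)$. Two of its entries are
\[
H_{12}=\frac{M_L(\psi_1f_1)}{f_1}(\varepsilon_1)\,\varepsilon_2,\qquad H_{21}=\frac{M_L(xf_1)}{f_1}(\varepsilon_1)\,\psi_2(\varepsilon_2).
\]
Each is a product of centered functions of $\varepsilon_1$ and $\varepsilon_2$, so it is uncorrelated with $\ell_{jk}$ unless $\{j,k\}=\{1,2\}$. Each is also uncorrelated with $\ell_{21}$, because $M_L$ is symmetric and annihilates the function $x$. Their covariances with $\ell_{12}$ form the vector
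\[
y(L)=\Big(\sigma_2^2\int\psi_1M_L(\psi_1f_1),\ \int\psi_1M_L(xf_1)\Big).
\]

The vectors $y(L)$ span $\R^2$. Otherwise there is $(\lambda_1,\lambda_2)\ne0$ such that $g=\lambda_1\psi_1f_1+\lambda_2xf_1$ satisfies, for all $L$,
\[
0=\int(M_L\psi_1)\,g=\int_0^L(\psi_1'*g)(z)\dd z .
\]
The second equality uses that $\psi_1'$ is even and $g$ is odd. So $\psi_1'*g=0$ almost everywhere. The Fourier transform of $\psi_1'$ is continuous, even and not identically zero. Hence that of $g$, which is $i(\lambda_1s\varphi_1-\lambda_2\varphi_1')$, vanishes on a subinterval of $(0,\infty)$, and on all of $(0,\infty)$ by analyticity. If $\lambda_2=0$, this contradicts $\varphi_1(0)=1$. If $\lambda_2\ne0$, the source is normal, which contradicts $\psi_1'\in L^1(\R)$.

The same argument applies in the second coordinate, with the roles of $\ell_{12}$ and $\ell_{21}$ exchanged. Any linear combination $H$ of the vectors so constructed has $\widehat H=mD$ with $m$ bounded and real. The matrix $\E[\ell H']$ leaves the plane of $(\theta_{12},\theta_{21})$ invariant, and the two rows of its restriction to that plane can be chosen freely. Choose them so that $\E[\xi^*H']=J^{-1}\E[\ell H']$ acts on the plane as a rotation by a right angle. It then has the eigenvalue $i$.
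\end{proof}

\subsection*{Theorem \ref{th:two} (Two frequencies are not enough)}

\begin{proof}
The density $u$ has finite Fisher information. Information is convex and does not increase under convolution, so the information $\mathcal I_\delta$ of $f_\delta$ is bounded over $\delta\in[0,1/2]$. The variance $\sigma_\delta^2$ lies in $[2/15,1]$. Thus Assumption \ref{as} holds, and $\|J\|=\mathcal I_\delta\sigma_\delta^2+1$ is bounded uniformly in $\delta$ and $n$. \medskip

\emph{Step 1: the characteristic function.} For the characteristic function $\phi$ of a symmetric law, write $\rho(s)=-\phi'(s)/s$, so that $\rho(0)$ is the variance. For $u$, direct integration gives
\[
\phi_u(s)=\frac{12(s^2-2+2\cos s)}{s^4},\qquad\rho_u(s)=\frac{24(s^2+s\sin s-4+4\cos s)}{s^6}.
\]
Both are smooth, and $\phi_u>0$. To see that $\rho_u>0$, consider the bracket in its numerator. It vanishes at zero together with its derivative. Its second derivative,
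\[
4\sin(s/2)\,\big[\sin(s/2)-(s/2)\cos(s/2)\big],
\]
is positive on $(0,2\pi)$. For $s\ge2\pi$ the bracket is at least $s^2-s-8>0$.

On $[0,\infty)$, the corresponding functions for \eqref{eq:mix} are
\[
\phi_\delta=(1-\delta)\phi_u^2+\delta(1+s)e^{-s},\qquad\rho_\delta=2(1-\delta)\phi_u\rho_u+\delta e^{-s}.
\]
They are positive, smooth on $[0,\infty)$, and $O(s^{-4})$. The first two derivatives of each are bounded by a multiple of the function itself, because this is true of $\phi_u$, $\rho_u$, $(1+s)e^{-s}$ and $e^{-s}$.

Put $r_\delta=\rho_\delta/(\sigma_\delta^2\phi_\delta)$. Then $r_\delta(0)=1$, and the first two derivatives of $\log r_\delta$ are bounded on $[0,\infty)$. Moreover,
\[
\sigma_\delta^2\,r_\delta(s)\le\max\big\{2\rho_u(s)/\phi_u(s),\ 1/(1+s)\big\},
\]
so $r_\delta(s)\le R/(1+s)$ for a constant $R\ge1$ that does not depend on $\delta$. Finally,
\[
(\log r_0)'(s)=\frac{\cos s-2}{s}+O(s^{-2}),
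\]
so $r_0$ eventually decreases strictly to zero. Each sufficiently small positive value is therefore taken exactly once by $r_0$ on $[0,\infty)$. This allows a smooth, nonzero function $\Gamma\ge0$, with compact support in $(0,1/R)$, to be fixed so that
\begin{equation}\label{eq:Gamma}
\sin2s>0\quad\text{whenever }s\ge0\text{ and }\Gamma(r_0(s))>0 .
\end{equation}

\emph{Step 2: the vector $H$.} Define $g:\R^p\to\R^p$ by $g_{jk}(d)=d_{jk}\Gamma(d_{kj}/d_{jk})$, with value zero when $d_{jk}=0$. Then $g(\lambda d)=\lambda g(d)$ for all real $\lambda$. The map acts on each pair $(d_{jk},d_{kj})$ separately, where it is continuous and has bounded derivatives away from the origin. So it has a Lipschitz constant $\Lambda$ that depends only on $\Gamma$.

Fix $\delta>0$, extend $\phi_\delta,\rho_\delta,r_\delta$ evenly, and let
\[
G(s_1,s_2)=-s_1s_2\,\phi_\delta(s_1)\rho_\delta(s_2)\,\Gamma\big(r_\delta(s_1)/r_\delta(s_2)\big).
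\]
Since $D_{kj}/D_{jk}=r_\delta(s_j)/r_\delta(s_k)$ when $s_js_k\ne0$,
\[
g_{jk}(D(s))=G(s_j,s_k)\prod_{l\ne j,k}\phi_\delta(s_l).
\]
The function $G$ is odd in each argument. On $[0,\infty)^2$, Step 1 shows that its derivatives of order at most two in each argument are bounded by a multiple of $(1+s_1)^{-3}(1+s_2)^{-3}$. Its inverse Fourier transform is
\[
\check G(x_1,x_2)=-\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty G(s_1,s_2)\sin(s_1x_1)\sin(s_2x_2)\dd s_1\dd s_2 .
\]
Integrate by parts twice in each variable. There are no boundary terms, because $G$ vanishes on the axes. Thus $(1+x_1^2)(1+x_2^2)\check G$ is the same transform applied to $(1-\partial_1^2)(1-\partial_2^2)G$, and it is square integrable by Plancherel's theorem.

Because $f_\delta(x)\ge2\delta/(\pi(1+x^2)^2)$, the function
\[
h(x_1,x_2)=\frac{\check G(x_1,x_2)}{f_\delta(x_1)f_\delta(x_2)}
\]
has $\E[h(\varepsilon_1,\varepsilon_2)^2]<\infty$. Set $H_{jk}=h(\varepsilon_j,\varepsilon_k)$. Fourier inversion gives $\widehat H=g(D)$. As $h$ is odd in each argument, $H_{jk}$ is uncorrelated with the entries of $H$ and $\ell$ that belong to any other unordered pair. In particular, $\|\E[HH']\|\le2\E[H_{12}^2]$ for all $n$. \medskip

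\emph{Step 3: covariance with the score.} The function $\int x_1\check G\dd x_1$ has Fourier transform
\[
-i\partial_1G(0,s)=is\rho_\delta(s)\,\Gamma(1/r_\delta(s)).
\]
This is zero, since $1/r_\delta\ge1/R$. Hence $\E[H_{12}\ell_{21}]=0$. Similarly, inverting $-i\partial_2G(s,0)$ shows that $\int x_2\check G\dd x_2$ equals
\[
\chi_\delta(x)=\frac{\sigma_\delta^2}{\pi}\int_0^\infty s\,\phi_\delta(s)\,\Gamma(r_\delta(s))\sin(sx)\dd s .
\]
Therefore $\E[\ell H']=\kappa_\delta I$, where $\kappa_\delta=-\int(\log f_\delta)'\chi_\delta$.

For small $\delta$, the functions $s\phi_\delta\Gamma(r_\delta)$ on $[0,\infty)$ are supported in one compact subset of $(0,\infty)$. They converge with all their derivatives as $\delta\to0$. So $\chi_\delta\to\chi_0$ in the Schwartz space, and $\chi_0(2)>0$ by \eqref{eq:Gamma}. Integration by parts gives $\kappa_\delta=\int\chi_\delta'\log f_\delta$.

On $[-2,2]$, the density $f_\delta$ lies between $(u*u)/2$ and a constant. The function $\log(u*u)$ is integrable there, because $u*u$ is positive in the interior and proportional to $(2-|x|)^7$ near the endpoints. On $|x|>2$,
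\[
\log f_\delta(x)=\log\delta+\log(2/\pi)-2\log(1+x^2).
\]
Since $\chi_\delta$ is odd, it follows that
\[
\kappa_\delta=\log\delta\int_{|x|>2}\chi_\delta'+O(1)=2\chi_\delta(2)\log(1/\delta)+O(1)\ \longrightarrow\ \infty .
\]

\emph{Step 4: conclusion.} Take $\delta$ small enough that $\kappa_\delta/\|J\|\ge\Lambda+1$. This requirement does not involve $n$. For a criterion of width two,
\[
\tr(A\,\E[\xi^*H'])=\kappa_\delta\tr(AJ^{-1})\ge(\Lambda+1)\tr A,
\]
while $\tr(A\,\E[\xi H'])\le\Lambda\tr A$ by Lemma \ref{lem}(ii). Every matrix $B$ satisfies $|\tr(AB)|\le\|B\|\tr A$, so $\|\E[\xi H']-\E[\xi^*H']\|\ge1$. By \eqref{eq:cs}, the theorem holds with $c=1/(2\E[H_{12}^2])$.
\end{proof}

\subsection*{Theorem \ref{th:three} (Three frequencies are enough)}

\begin{proof}
Both $J$ and the matrix $A$ of the proposed criterion are block diagonal, so it suffices to treat one pair. In this proof, $\ell$, $D$ and $\xi^*$ denote the two entries that belong to that pair.

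Consider the closed span of products of a centered function of $\varepsilon_j$ and a centered function of $\varepsilon_k$. It contains the $b_r(Z)$ and the entries of $\xi^*$. If an element $h$ of this space is orthogonal to all $b_r(Z)$, then $\widehat h$ vanishes at the rational points of the plane. It vanishes on the whole plane by continuity, so $h=0$. Hence $\xi^*$ is an $L^2$ limit of finite sums $\sum_rc_rb_r(Z)$. Taking covariances with $\ell$ shows that $\sum_rc_rd_r'\to I$ along such a sequence. In particular the $d_r$ span $\R^2$, so anchors exist. Fix them.

By construction, $a(D'\theta)=\theta$ and $b_r(D'\theta)-d_r'a(D'\theta)=0$ for $\theta\in\R^2$. Every vector inside the norm in \eqref{eq:crit} therefore has population Jacobian $-I$. So $A=I$, and $\xi$ is the average of these vectors evaluated at $Z$:
\begin{equation}\label{eq:avg}
\xi=\sum_rc_rb_r(Z)+\Big(I-\sum_rc_rd_r'\Big)a(Z).
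\end{equation}
This converges to $\xi^*$ along the sequence, which proves the first claim.

For the second claim, label the pair so that $\E[\varepsilon_j^3]\ne0$. The real and imaginary parts at a single frequency $s$ can serve as the two anchors whenever $\Im(D_{jk}\overline{D_{kj}})(s)\ne0$, and then \eqref{eq:crit} has width two. As $s_k\to0$,
\[
s_k^{-2}\,\Im\big(D_{jk}\overline{D_{kj}}\big)(s)\ \longrightarrow\ \sigma_k^2\,s_j\,|\varphi_j(s_j)|^2\,\Im\frac{\varphi_j'(s_j)}{\varphi_j(s_j)} .
\]
The last factor is $-\E[\varepsilon_j^3]s_j^2/2+o(s_j^2)$, which is nonzero for small $s_j\ne0$. A suitable rational frequency therefore exists.
\end{proof}

\subsection*{Theorem \ref{th:feasible} (Feasible efficiency)}

\begin{proof}
Write $\Ot(z_T)$ for a quantity that is $O_p(z_T\log^CT)$ for some $C$, uniformly over the frequencies in use. There are $O(\log T)$ of these, each of norm $O(\log T)$. \medskip

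\emph{Step 1: the coefficients.} Fix a pair, and let $C_N=(c_1,\ldots,c_N)$ be the population version of $(\hat c_1,\ldots,\hat c_N)$. It minimizes $\tr(C\Omega C')+\tr(CC')/N$ subject to $C\mathcal D=I$. Under this constraint, with $\xi^*$ restricted to the pair,
\[
\tr(C\Omega C')=\E|\xi^*|^2+\E\Big|\sum_rc_rb_r(Z)-\xi^*\Big|^2 .
\]
By \eqref{eq:avg}, a fixed finite array satisfying the constraint makes the last term as small as desired. The penalty on that array vanishes as $N\to\infty$. So the minimizer satisfies $\sum_rc_rb_r(Z)\to\xi^*$ in $L^2$.

The entries of $\mathcal D$ and $\Omega$ are polynomials in the frequencies and in values of $\varphi_j,\varphi_k,\varphi_j',\varphi_k'$ at $O(N^2)$ points of $[-2N,2N]$. With the true sources, Chebyshev's inequality and a union bound give estimation errors $\Ot(T^{-1/2})$. Replacing $\varepsilon_t$ by $\tilde\Theta^{-1}\eta_t$ adds $\Ot(T^{-1/2})$, by the mean value theorem and the finiteness of second moments.

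The matrices $\Omega+I/N$ and $\mathcal D'(\Omega+I/N)^{-1}\mathcal D$ have smallest eigenvalue at least a constant times $1/N$, because $\|\Omega\|=O(N)$ and the $d_r$ span $\R^2$. Hence $c_r=\Ot(1)$ and $\hat c_r-c_r=\Ot(T^{-1/2})$. With probability tending to one, the determinant of the selected anchors is bounded away from zero. So the estimated map $\hat a$ has coefficients $\Ot(1)$. \medskip

\emph{Step 2: linearization.} With probability tending to one, the set over which $\theta$ varies lies between two balls centered at zero with radii of order $T^{-1/3}$. In source coordinates, the frequencies in use are
\[
\tilde s=s\tilde\Theta^{-1}\Theta_0=s+\Ot(T^{-1/2}).
\]
Let $\bar Z$ be the sample mean of $Z$. Expanding the product in $q_T$ and using Chebyshev's inequality again,
\begin{gather*}
q_T(s,0)=\bar Z(s)+\Ot(T^{-1}),\qquad\partial_sq_T(s,0)=\Ot(T^{-1/2}),\\
\partial_\theta q_T(s,0)=-D(s)+\Ot(T^{-1/2}).
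\end{gather*}
The second relation uses $q(\cdot,0)\equiv0$. For small $\theta$, the second derivatives of $q_T$ in $(s,\theta)$ are bounded by a multiple of $(1+|s|)^2(1+T^{-1}\sum_t|\varepsilon_t|^2)$. Thus, uniformly over the set,
\[
q_T(\tilde s,\theta)=\bar Z(s)-D(s)'\theta+\Ot(T^{-2/3}).
\]

\emph{Step 3: the minimizer.} By Steps 1 and 2, the $r$-th vector in the estimated version of \eqref{eq:crit} is $y_r-(\theta_{jk},\theta_{kj})'+\Ot(T^{-2/3})$, where
\[
y_r=\hat a(\bar Z)+N\hat c_r\big(b_r(\bar Z)-\hat d_r'\hat a(\bar Z)\big)=\Ot(T^{-1/2}).
\]
Let $\bar\theta$ stack the averages $N^{-1}\sum_ry_r$ over pairs. Since $\sum_r\hat c_r\hat d_r'=I$, each average equals $\sum_r\hat c_rb_r(\bar Z)$. Step 1 then gives
\[
\bar\theta=T^{-1}\sum_t\xi^*(\varepsilon_t)+o_p(T^{-1/2}).
\]
Without the remainders, the criterion is $z^2+|\theta-\bar\theta|^2$, where $z=\Ot(T^{-1/2})$ is nonnegative and does not depend on $\theta$. The remainders change its square root by at most some $\zeta=\Ot(T^{-2/3})$. The point $\bar\theta$ belongs to the set with probability tending to one. Comparing the criterion at $\hat\theta$ and at $\bar\theta$ yields
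\[
|\hat\theta-\bar\theta|^2\le(z+2\zeta)^2-z^2=\Ot(T^{-7/6})=o_p(T^{-1}).
\]
The central limit theorem completes the proof.
\end{proof}

\section*{Appendix B: Additional results}

\subsection*{Prewhitening}

A prewhitened estimator minimizes its criterion subject to the estimated sources being uncorrelated in the sample. Let $Y=(\varepsilon_j\varepsilon_k)_{j<k}$, $B=\E[\ell Y']$ and $U=\int b(D)b(Z)\dd\mu$. The matrix $B$ has full column rank, and now only $A+BB'$ needs to be invertible. The influence function minimizes $\theta'A\theta-2\theta'U$ subject to $B'\theta=Y$. It is thus the $L^2$ limit, as $\lambda\to\infty$, of the penalized solution
\[
(A+\lambda BB')^{-1}(U+\lambda BY).
\]
Next, $-z^{-2}\Re Z(z(e_j+e_k)')\to\varepsilon_j\varepsilon_k$ in $L^2$ as $z\to0$. So for fixed $\lambda$, the penalized solution is the limit of the influence functions of the criteria
\[
Q_T(\theta)+\lambda z^{-4}\sum_{j<k}\big(\Re q_T(z(e_j+e_k)',\theta)\big)^2 .
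\]
The added squares have width one. A prewhitened variance is therefore a limit of variances of criteria of the same width, and Theorems \ref{th:one}, \ref{th:student} and \ref{th:two} apply to it.

\subsection*{A system for which width one approaches the bound}

Let $n=2$. Let $\varepsilon_1$ be Student $t_3$ with unit variance, so that $\varphi_1(s)=(1+s)e^{-s}$ for $s\ge0$ and $\psi_1(x)=4x/(1+x^2)$. Let $\varepsilon_2$ be standard normal. Consider the prewhitened version of
\[
z^{-2}\int_0^\infty\big(\Re q_T((s,z),\theta)\big)^2\,\frac{\mathrm ds}{s^2}.
\]
As $z\to0$, the variable $-z^{-1}\Re Z(s,z)$ tends to $\varepsilon_2\sin(s\varepsilon_1)$ in $L^2$, and its norm is at most $\min(s,1)$. The covariance of the limit with $(\ell_{12},\ell_{21})$ is $(s\varphi_1,-\varphi_1')$, and $s\varphi_1+\varphi_1'=s^2e^{-s}$. By dominated convergence, $A$ and $U$ converge. With $\nu=(1,-1)'$,
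\[
\nu'U\to\varepsilon_2\int_0^\infty e^{-s}\sin(s\varepsilon_1)\dd s=\tfrac14\ell_{12},\qquad\nu'A\nu\to\int_0^\infty s^2e^{-2s}\dd s>0 .
\]
Here $B=(1,1)'$ and $Y=\ell_{21}$, so the influence function solves $B'\xi=\ell_{21}$ and $\nu'A\xi=\nu'U$. Its limit is a linear function of $\ell$ with $\E[\xi\ell']=I$, and hence equals $\xi^*$. By the previous subsection, the infimum of $\|V-J^{-1}\|$ over criteria of width one is zero for this system.

\end{document}
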